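# A κ^{2/3} lower bound for spectral conjugate gradient methods with nonnegative parameters and Armijo-type line searches

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Spectral conjugate gradient methods search along $d_k=-\theta_kg_k+\beta_kd_{k-1}$. We consider all such methods with $\theta_k,\beta_k\geqslant0$ whose steps are exact or satisfy the Armijo condition with a fixed constant. For every large $\kappa$ we construct one smooth strongly convex function, with condition number at most $\kappa$ and $O(\kappa^2)$ variables, on which each of these methods needs $\Omega(\kappa^{2/3}/\log^{4/3}\kappa)$ iterations to reduce the optimality gap tenfold. The function does not depend on the method. The parameters and step-sizes may be chosen by any formula, at random, or with complete knowledge of the objective, and restarts are allowed. The whole class is therefore slower than the optimal order $\sqrt\kappa$ by a polynomial factor. On smooth convex functions its worst-case error after $N$ iterations is $\Omega(N^{-3/2}/\log^2N)$.

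**KEYWORDS:** unconstrained optimization, inexact line search, worst-case complexity

## INTRODUCTION

Conjugate gradient methods are a standard tool for large optimization problems, and new parameter formulae are proposed every year in the hope of making them faster. This paper proves a limit on what such formulae can achieve.

The problem under study is

$$\min_{x\in R^n}f(x),\tag{1}$$

where $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$, $f^*=\min f$ and $g_k=\nabla f(x_k)$. A spectral conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad d_0=0.\tag{2}$$

The classical methods have $\theta_k=1$. They include those of Hestenes and Stiefel (HS) [1], Fletcher and Reeves (FR) [2], Polak, Ribière and Polyak (PRP) [3], Fletcher (CD) [4], and Dai and Yuan (DY) [5]. Powell [6] showed that the PRP method can fail to converge. Gilbert and Nocedal [7] restored convergence by replacing negative values of $\beta_k$ with zero, and this truncation is now common.

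The spectral parameter $\theta_k$ goes back to Barzilai and Borwein [8]. Birgin and Martínez [9] combined it with conjugate directions, and Zhang et al [10] used it to guarantee descent. Ghanbari et al [11] proposed two spectral methods which select $\beta_k$ according to the sign of $g_k^{\rm T}d_{k-1}$. Their step-sizes satisfy the Armijo-type condition

$$f(x_k+\alpha_kd_k)\leqslant f(x_k)+\delta_1\alpha_kg_k^{\rm T}d_k-\delta_2\alpha_k^2\|d_k\|^2,\tag{3}$$

where $0<\delta_1<1$ and $\delta_2>0$. The case $\delta_2=0$ is the usual Armijo condition, which is also part of the Wolfe and Goldstein conditions.

On quadratics, the linear conjugate gradient method reduces the gap $f-f^*$ by a fixed factor in $O(\sqrt\kappa)$ iterations. Nesterov's method [12] does so for all problems (1), and this order is optimal [13]. It is natural to ask whether some choice of $\theta_k$, $\beta_k$ and $\alpha_k$ in (2) can do the same.

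The published negative results known to us are of two kinds. Those of the first kind concern particular formulae. Nemirovsky and Yudin [13] and Das Gupta et al [14] gave examples on which classical methods do no better than steepest descent. Kuruzov et al [15] showed that the plane-search form of the method is not uniformly accelerated. For the formulae they treat, such results can be stronger than ours.

Results of the second kind concern parameters fixed in advance, so that (2) is the heavy-ball method. Goujaud et al [16] ruled out acceleration for constant parameters by means of planar cycles. Ma and Zhang [17] ruled out Nesterov's rate on smooth convex functions for predetermined schedules. There the hard function is built against the given parameters. Such an argument does not cover parameters that react to the function, or random schedules such as those studied by He and Zhang [18]. Karimi and Vavasis [19] obtained the optimal rate by leaving the form (2) and switching to accelerated gradient steps when needed.

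In this paper we show that, for nonnegative parameters and Armijo-type or exact line searches, the answer is negative by a polynomial margin. On a single explicit function, every admissible sequence of parameters needs

$$\Omega\big(\kappa^{2/3}/\log^{4/3}\kappa\big)$$

iterations. The starting point is the summation of (3), which is used in Ref. 11 to bound $\sum\|\alpha_kd_k\|^2$ for a convergence proof. We treat a related sum as a budget that a fast method must exceed. A method that discards its momentum often is slow on quadratics. A method that keeps its momentum also keeps angular momentum in certain planes, and the resulting oscillation exhausts the budget.

The next section describes the class of methods and the test function, and proves the lemmas. We then prove the lower bound and apply it to known methods.

## ALGORITHMS AND LEMMAS

The following scheme places no restriction on how its scalars are computed.

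**Algorithm 1 (General Spectral Conjugate Gradient)**

Step 1: Take $x_1\in R^n$, $d_0=0$ and $k=1$.

Step 2: Choose $\theta_k$ and $\beta_k$, and form $d_k$ as in (2).

Step 3: Choose a step-size $\alpha_k>0$.

Step 4: Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

A restart is the choice $\beta_k=0$. Write $s_k=x_{k+1}-x_k$, $\Delta=f(x_1)-f^*$, and

$$D_k=\min\big\{f(x_{k+1})-f(x_k)-g_k^{\rm T}s_k,\ \ f(x_k)-f(x_{k+1})+g_{k+1}^{\rm T}s_k\big\}.\tag{4}$$

Both terms are nonnegative by convexity. We make two assumptions on a run of $N$ iterations.

**Assumption 1:** $\theta_k\geqslant0$ and $\beta_k\geqslant0$ for $k\leqslant N$.

**Assumption 2:** $\sum_{k=1}^ND_k\leqslant\Delta/\delta$, where $\delta\in(0,1]$ is a given constant.

**Lemma 1** *Suppose that each step satisfies either (3) with $\delta_2\geqslant0$, or $g_{k+1}^{\rm T}d_k\leqslant0$. Then Assumption 2 holds with $\delta=\delta_1$. If the second condition always holds, as it does for exact line searches, then Assumption 2 holds with $\delta=1$.*

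*Proof:* In the first case, (3) and convexity give

$$-\delta_1g_k^{\rm T}s_k\leqslant f(x_k)-f(x_{k+1})\leqslant-g_k^{\rm T}s_k .$$

Hence $g_k^{\rm T}s_k\leqslant0$ and $f(x_{k+1})\leqslant f(x_k)$. The first term in (4) is then at most $(f(x_k)-f(x_{k+1}))/\delta_1$. In the second case, the second term in (4) is at most $f(x_k)-f(x_{k+1})$. Summing over $k$ proves both claims. □

We now construct the test function. Let $P\geqslant2^{35}$, and put

$$\mu=1/P,\qquad\Lambda=\log_2P,\qquad K=2^{35},\qquad\gamma=1/K,\qquad\epsilon=1/32 .$$

No attempt is made to optimize the constants. Let $h(s)$ equal $0$ for $s\leqslant0$, $s^2/2$ for $0\leqslant s\leqslant1$, and $s-1/2$ for $s\geqslant1$. For $A=(A_0,A_1,A_2)$ define the smoothed maximum

$$S(A)=\tfrac12+\max_{\pi\in\Sigma}\big\{\pi^{\rm T}A-\tfrac12\|\pi\|^2\big\},$$

where $\Sigma$ is the unit simplex in $R^3$. The function $S$ is convex and nondecreasing in each argument, and $S(A)\geqslant\max_iA_i$. Its gradient $\pi=(\pi_0,\pi_1,\pi_2)$ is the projection of $A$ onto $\Sigma$, so it is 1-Lipschitz. This projection has the form $\pi_i=(A_i-\vartheta)_+$, and $\pi_j\leqslant1$ gives $\vartheta\geqslant A_j-1$. Therefore

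$$\pi_i=0\quad\text{whenever }A_i\leqslant A_j-1\text{ for some }j.\tag{5}$$

A *block* is a pair $(R,z)$, where $R\in\{1,2,4,\dots\}$ and $z$ is a positive multiple of $R$ with $z\leqslant P/2$. Its variables are $\xi,\zeta,q\in R$ and $w=(w_1,w_2)\in R^2$. Put

$$A_0=0,\qquad A_1=\frac{\xi-z-q-\epsilon w_2}{R},\qquad A_2=\frac{\xi-z-q/2}{R}-2+\epsilon\,h\Big(\frac{\|w\|}{R}-3\Big),$$

$$F_{R,z}=\frac\mu2\big(\xi^2+\zeta^2+q^2+\|w\|^2\big)-\xi-\zeta+R^2S(A)+\frac\gamma2(\|w\|-R)_+^2+\frac\gamma2(\zeta-z)_+^2 .\tag{6}$$

The block has weight $\omega_R=R/(P\Lambda)$. With $\lambda_j=\mu+j\mu^2$ for $0\leqslant j\leqslant\lceil P^2\rceil$, the test function is

$$f=\frac\mu2u^2-u+\frac12\sum_j\lambda_jX_j^2+\sum_{(R,z)}\omega_RF_{R,z}\big(Y_{R,z}/\sqrt{\omega_R}\big),\tag{7}$$

where $u,X_j\in R$ and $Y_{R,z}\in R^5$. There are $O(P^2)$ variables.

We always describe a block by its rescaled variables $Y_{R,z}/\sqrt{\omega_R}=(\xi,\zeta,q,w)$. These follow the recurrence (2) for $F_{R,z}$, with the same scalars as the whole vector. The starting point $x_1$ has $u=0$ and $X_j=\mu$, and in each block $\xi=\zeta=q=0$ and $w=(R/2,0)$.

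**Remark 1** The coordinate $\xi$ moves freely until it reaches $z$. It then pushes both $q$ and $w_2$. Once $q$ has moved far enough, $A_2$ dominates $A_1$, and from then on $w$ feels only central forces. The block thus turns part of the momentum of the method into angular momentum in the $w$-plane.

**Lemma 2** *The function (7) is $\mu$-strongly convex with a 5-Lipschitz gradient, and $\Delta\leqslant5P/4$. At any point where $f-f^*<\Delta/10$ we have $u>P/2$ and $|X_j|\leqslant P/2$ for all $j$.*

*Proof:* Each $A_i$ is convex, so $S(A)$ is convex and $f$ is $\mu$-strongly convex. The squared norm of the Jacobian of $RA$ is less than $3.3$, and the gradient of $R^2A_2$ is $\epsilon$-Lipschitz. Hence $\nabla F_{R,z}$ is 5-Lipschitz. The weights do not change this constant, and $\lambda_j\leqslant2$.

The gap $f-f^*$ is the sum of the gaps of $u$, of the $X_j$, and of the blocks. Initially $u$ contributes $P/2$ and the $X_j$ contribute at most $2$. In a block, $A_1\leqslant-1$ and $A_2\leqslant-1$ at the start, so $S=0$ and $F_{R,z}=\mu R^2/8\leqslant P/32$. Also $F_{R,z}\geqslant-P$ everywhere. There are at most $\Lambda$ values of $R$, each with at most $P/(2R)$ blocks, so the total weight is at most $1/2$. Thus $\Delta\leqslant P/2+2+33P/64\leqslant5P/4$.

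If $f-f^*<\Delta/10\leqslant P/8$, then $\mu(u-P)^2/2<P/8$ and $\mu X_j^2/2<P/8$. This gives the last claim. □

For the rest of this section, fix a run on (7) that satisfies Assumptions 1 and 2, with $N\leqslant P/2$ and

$$f(x_{N+1})-f^*<\Delta/10 .\tag{8}$$

By (2), the steps obey $s_k=-a_kg_k+b_ks_{k-1}$ with $s_0=0$, where $a_k=\alpha_k\theta_k\geqslant0$ and $b_k=\alpha_k\beta_k/\alpha_{k-1}\geqslant0$. We shall use only this recurrence, (8), and

$$\sum_{k=1}^ND_k<2P/\delta .\tag{9}$$

The iterates depend continuously on the $a_k$ and $b_k$, and (8) and (9) are strict. After a small perturbation we may therefore assume that all $a_k$ and $b_k$ are positive.

We rewrite the recurrence in the classical form of a string with point masses [20]. Put

$$\tau_1=1,\qquad\tau_k=b_k\tau_{k-1},\qquad\eta_k=a_k/\tau_k,\qquad t_1=0,\qquad t_{k+1}=t_k+\tau_k .$$

Let $x(t)$ be piecewise linear with $x(t_k)=x_k$, and let $\nu$ be the measure with mass $\eta_k$ at $t_k$ for $k\leqslant N$. Since $s_k/\tau_k=s_{k-1}/\tau_{k-1}-\eta_kg_k$, the right derivative of $x$ is

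$$\dot x(t)=-\int_{[0,t]}\nabla f(x)\,d\nu .\tag{10}$$

By (8) and Lemma 2, there is a first time $T<t_{N+1}$ at which $u=P/2$. Let $p=1-\mu u$ and $M(t)=\nu[0,t]$. Then $\dot u=\int_{[0,t]}p\,d\nu$. So on $[0,T]$ the function $p$ decreases from $1$ to $1/2$, and $M/2\leqslant\dot u\leqslant M$.

The *stages* of the run are the nonempty intervals

$$I_i=\{t\in[0,T):\ 2^i\leqslant M(t)<2^{i+1}\},\qquad i\in\mathbb Z .$$

Each step that starts before $T$ belongs to exactly one stage. Let $m_i$ be the number of steps in $I_i$, and put $H_i=2^i|I_i|$. The increase of $u$ over $I_i$ lies between $H_i/2$ and $2H_i$. Hence

$$P/4\leqslant\sum_iH_i\leqslant P,\qquad\sum_im_i\leqslant N.\tag{11}$$

The first estimate concerns stages with small $H_i$. It uses the polynomial argument familiar from lower bounds for quadratics [13].

**Lemma 3** *For $0<H\leqslant P$,*

$$\sum_{H_i\leqslant H}H_i\leqslant8H\Lambda+14N\sqrt H .$$

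*Proof:* Apply the recurrence to the scalar function $\lambda X^2/2$, starting from $X=1$. The final iterate is a polynomial $Q(\lambda)$ of degree at most $N$. Since $X_j=\mu Q(\lambda_j)$ at $x_{N+1}$, Lemma 2 gives $|Q(\lambda_j)|\leqslant P^2/2$.

Let $\|Q\|$ be the maximum of $|Q|$ on the interval spanned by the $\lambda_j$, whose length is at least 1. Markov's inequality [21] gives $|Q'|\leqslant2N^2\|Q\|$ there. Thus $\|Q\|\leqslant P^2/2+N^2\mu^2\|Q\|$, and so $\|Q\|\leqslant P^2$. A polynomial of degree at most $N$ that is bounded by 1 on $[-1,1]$ is bounded by $\cosh(N\operatorname{arccosh}|s|)$ at points $s$ outside this interval [21]. Since $\operatorname{arccosh}(1+2s)\leqslant2\sqrt s$, it follows that

$$|Q(-\lambda)|\leqslant P^2\exp\big(2N\sqrt{\lambda+\mu}\big),\qquad\lambda>0.\tag{12}$$

Take $\lambda=2/H$, and let $\chi(t)$ be the trajectory for the curvature $-\lambda$. Thus $\chi(0)=1$ and $\dot\chi=\lambda\int_{[0,t]}\chi\,d\nu$. It is increasing, so $\chi(T)\leqslant Q(-\lambda)$.

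For a stage $I_i$, let $t_i^*$ be the first time at which $M\geqslant2^{i-1}$. For $t\in I_i$ we have $\nu[t_i^*,t]\geqslant2^{i-1}$, and hence $\dot\chi(t)\geqslant\lambda2^{i-1}\chi(t_i^*)$. Therefore

$$\chi(\sup I_i)\geqslant(1+H_i/H)\,\chi(t_i^*).$$

Every stage $I_j$ with $j\leqslant i-2$ ends no later than $t_i^*$. Multiplying over even and odd $i$ separately gives $\prod_i(1+H_i/H)\leqslant\chi(T)^2$. Now use $s\leqslant2\ln(1+s)$ on $[0,1]$, together with (12) and $\lambda+\mu\leqslant3/H$:

$$\sum_{H_i\leqslant H}H_i\leqslant4H\ln\chi(T)\leqslant8H\ln P+8\sqrt3\,N\sqrt H .\qquad\square$$

The remaining lemmas concern stages with large $H_i$. We call a piecewise linear function $\phi$ the *response* to a force $G$ if $\phi(0)=0$ and $\dot\phi=\int_{[0,t]}(G-\mu\phi)\,d\nu$.

**Lemma 4** *Let $\phi$ be the response to $G\geqslant0$, and put $W(t)=\int_{[0,t]}pG\,d\nu$. Then on $[0,T]$,*

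$$\frac{d}{dt}\Big(\frac\phi p\Big)=\frac W{p^2},\qquad0\leqslant\phi(t)\leqslant2\int_{[0,t]}(t-s)\,G(s)\,d\nu(s).$$

*In particular, $\phi/p$ is nondecreasing, and a larger force has a larger response.*

*Proof:* We have $\dot p=-\mu\int_{[0,t]}p\,d\nu$. So $p\dot\phi-\dot p\phi$ is constant between atoms of $\nu$ and jumps by $\eta_kp(t_k)G(t_k)$ at $t_k$. It therefore equals $W$, which proves the identity. The bounds follow by integration, because $p(t)p(s)/p(t')^2\leqslant2$ for $s\leqslant t'\leqslant t\leqslant T$. □

By (6) and (10), the coordinates of a block move as follows.

- The coordinate $q$ is the response to $R(\pi_1+\pi_2/2)$.
- The difference $u-\xi$ is the response to $R(\pi_1+\pi_2)$.
- The difference $u-\zeta$ is the response to $\gamma(\zeta-z)_+$.

The planar coordinate satisfies

$$\dot w=\int_{[0,t]}\big(\epsilon R\pi_1(0,1)^{\rm T}-\varrho w\big)\,d\nu,\qquad\varrho\geqslant\mu+\gamma(1-R/\|w\|)_+,\tag{13}$$

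where $\varrho$ is a scalar and equality holds when $\|w\|\leqslant3R$. The angular momentum $J=w_1\dot w_2-w_2\dot w_1$ is constant between atoms, and the central force $-\varrho w$ does not change it. Hence

$$J(t)=\epsilon R\int_{[0,t]}\pi_1w_1\,d\nu .\tag{14}$$

We call $[t-3\ell,t+3\ell]$ a *window* of scale $\ell$ if

$$\nu[t-\ell,t+\ell]\leqslant K/\ell\quad\text{and}\quad\nu[t-2\ell,t+2\ell]>K/(2\ell).\tag{15}$$

The next lemma shows that a window sets some block rotating. Lemma 6 shows that every later window of the same scale then forces that block to move where $f$ is strongly curved.

**Lemma 5** *Let $[t-3\ell,t+3\ell]\subset I_i$ be a window, where $\ell$ is a power of two and $2^i\ell\geqslant K$. Put $R=2^{i-19}\ell$. Then there is a block $(R,z)$ with $u(t-3\ell)<z<u(t+3\ell)$ for which*

$$\pi_1=0\quad\text{and}\quad J\geqslant42R^2/\ell\qquad\text{on }[t+3\ell,T].$$

*Proof:* Put $\sigma=2^{-15}\ell$, and divide $[t-2\ell,t+2\ell]$ into $2^{17}$ closed intervals of length $\sigma$. By (15), one of them, say $E=[e,e+\sigma]$, has $\nu(E)\geqslant4/\sigma$. Since $\dot u\geqslant2^{i-1}$ on $I_i$, we have $u(e)-u(e-\sigma)\geqslant8R$. So there is a block $(R,z)$ with

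$$u(e-\sigma)+R\leqslant z\leqslant u(e)-4R .$$

While $u\leqslant z-R$, induction over the atoms and (5) give $\xi=u$, $q=w_2=0$ and $\pi_1=\pi_2=0$. In particular this holds on $[0,e-\sigma]$. Put $\tilde q=q/p$, which is nondecreasing by Lemma 4. We record three facts.

(i) *While $\tilde q\leqslant14R$, we have $\|w\|<R$, $w_1=pR/2$ and $0\leqslant w_2\leqslant\epsilon q$.* Indeed, as long as $\|w\|\leqslant R$, (13) has $\varrho=\mu$. Then $w_1=pR/2$, and $w_2$ is the response to $\epsilon R\pi_1$. Lemma 4 gives $0\leqslant w_2\leqslant\epsilon q\leqslant14R/32$, so $\|w\|<0.7R$. By continuity, $\|w\|$ cannot reach $R$.

(ii) *Once $\tilde q\geqslant14R$, we have $\pi_1=0$ up to time $T$.* Here $q\geqslant7R$. Since $h(s-3)\geqslant s-7/2$, for every $w$ we have

$$A_2-A_1\geqslant\frac q{2R}-2-\frac{7\epsilon}2>1,$$

and (5) applies.

(iii) *While $\tilde q\leqslant R$, we have $\pi_2=0$, and $\pi_1=1$ if also $u\geqslant z+4R$.* By (i), $A_2-A_1\leqslant1/2+\epsilon^2-2<-1$, so $\pi_2=0$. Then $u-\xi=q$, and so $RA_1\geqslant u-z-3R$. If $u\geqslant z+4R$, then $A_1\geqslant1$ and $\pi_0=0$.

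Let $W$ be the function of Lemma 4 for the response $q$. Suppose that $\tilde q<R$ on $[0,e+2\sigma]$. Then $\pi_1=1$ on $E$ by (iii), so $W\geqslant R\nu(E)/2\geqslant2R/\sigma$ from time $e+\sigma$ on. This gives $\tilde q(e+2\sigma)\geqslant2R$, a contradiction. Hence $\tilde q$ first reaches $R$ at a time $t'\leqslant e+2\sigma$.

Since $\tilde q(e-\sigma)=0$ and $W$ is nondecreasing, Lemma 4 gives $R\leqslant3\sigma\cdot4W(t')$. Together with (iii), this yields

$$W(t')=\int_{[0,t']}pR\pi_1\,d\nu\geqslant\frac R{12\sigma}.\tag{16}$$

After $t'$ the slope of $\tilde q$ is at least $R/(12\sigma)$. So $\tilde q\geqslant14R$ from time $e+158\sigma\leqslant t+3\ell$ on, and then $\pi_1=0$ by (ii).

By (i) and (ii), the integrand in (14) equals $\pi_1pR/2\geqslant0$ throughout $[0,T]$. Hence (16) shows that after time $t'$,

$$J\geqslant\frac{\epsilon R}2W(t')\geqslant\frac{R^2}{768\sigma}\geqslant\frac{42R^2}\ell .\qquad\square$$

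**Lemma 6** *Suppose that a block has $\pi_1=0$ and $J\geqslant42R^2/\ell$ throughout a window $[t-3\ell,t+3\ell]\subset[0,T)$. Then during this window $w$ travels a length of at least $R/4$ in the region $\|w\|\geqslant2R$.*

*Proof:* Suppose first that $\|w\|<3R$ throughout the window. Then $\varrho\leqslant2\gamma$ in (13), so the force has norm at most $6\gamma R$. By (15), $\dot w$ differs from $\dot w(t)$ by at most $6R/\ell$ on $[t,t+\ell]$. But $\|\dot w(t)\|\geqslant J/(3R)\geqslant14R/\ell$. So $\|w(t+\ell)-w(t)\|\geqslant8R$, which is impossible in a disc of radius $3R$.

Hence $\|w(t^*)\|\geqslant3R$ at some time $t^*$ in the window. If the conclusion fails, then $w$ stays within $R/4$ of $w(t^*)$ throughout the window. Put $v=w(t^*)/\|w(t^*)\|$. Then $v^{\rm T}w\geqslant2R$ and $\varrho\geqslant\gamma/2$, so $\varrho\,v^{\rm T}w\geqslant\gamma R$.

By (13), $v^{\rm T}\dot w$ is nonincreasing on the window. By (15), it falls by at least $R/(2\ell)$ across $[t-2\ell,t+2\ell]$. So either $v^{\rm T}\dot w\geqslant R/(4\ell)$ on $[t-3\ell,t-2\ell)$, or $v^{\rm T}\dot w\leqslant-R/(4\ell)$ on $[t+2\ell,t+3\ell]$. In both cases $w$ travels at least $R/4$ in the stated region, a contradiction. □

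**Lemma 7** *There is an absolute constant $c_1>0$ such that every stage with $H_i\geqslant20K$ satisfies*

$$\sum_{k:\ t_k\in I_i}D_k\geqslant\frac{c_1H_i^3}{m_iP\Lambda^4}.$$

*Proof:* We first relate $D_k$ to lengths. Let $\varphi(\varsigma)$, $0\leqslant\varsigma\leqslant1$, be one of the convex terms of $f$ along step $k$. Its contributions to the two expressions in (4) are $\int(1-\varsigma)\varphi''d\varsigma$ and $\int\varsigma\varphi''d\varsigma$, and both are nonnegative.

The term $\frac\gamma2(\|w\|-R)_+^2$ has Hessian at least $\gamma/2$ where $\|w\|\geqslant2R$. The same is true of $\frac\gamma2(\zeta-z)_+^2$ where $\zeta>z$. Call these two regions *curved*. Over a set of measure $\vartheta$, the integrals of $\varsigma$ and $1-\varsigma$ are at least $\vartheta^2/2$. So if $w$ or $\zeta$ travels a length $l_k$ in its curved region during step $k$, the block contributes at least $\omega_R\gamma l_k^2/4$ to both expressions in (4).

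Suppose that blocks of total weight $\Omega$ each travel a length of at least $l$ in a curved region during $I_i$. The Cauchy–Schwarz inequality then gives

$$\sum_{k:\ t_k\in I_i}D_k\geqslant\frac{\gamma\,\Omega\,l^2}{4m_i}.\tag{17}$$

It remains to find such blocks with $\Omega\geqslant cH_i/(P\Lambda^2)$ and $l\geqslant cH_i/\Lambda$, for an absolute constant $c>0$.

Write $V=2^i$, and let $\bar\ell$ be the largest power of two not exceeding $|I_i|/10$. For $t$ in the middle third of $I_i$, the interval $[t-3\bar\ell,t+3\bar\ell]$ lies in the interior of $I_i$. Let $\ell(t)$ be the largest power of two $\ell\leqslant\bar\ell$ with $\nu[t-\ell,t+\ell]\leqslant K/\ell$.

The interior of $I_i$ has mass less than $V$, and $V\bar\ell>H_i/20\geqslant K$. Therefore $K\leqslant V\ell(t)\leqslant P$, and $\ell(t)$ takes at most $\Lambda$ values. Some value $\ell$ is taken on a set of measure at least $|I_i|/(3\Lambda)$. Choose in this set a maximal family of points more than $6\ell$ apart. Their number $n_0$ satisfies

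$$n_0V\ell\geqslant\frac{H_i}{36\Lambda}.\tag{18}$$

*Case 1: $\ell<\bar\ell$ and $n_0\geqslant2$.* By the maximality of $\ell(t)$, the chosen points are the centres of $n_0$ disjoint windows. Put $R=2^{-19}V\ell$. By Lemma 5, the first $\lfloor n_0/2\rfloor\geqslant n_0/3$ windows give distinct blocks. By Lemma 6, each of these blocks travels at least $R/4$ in its curved region during each of the remaining windows, of which there are at least $n_0/2$. So we may take

$$\Omega=\frac{n_0R}{3P\Lambda},\qquad l=\frac{n_0R}8,$$

and (18) gives the required bounds.

*Case 2: $\ell=\bar\ell$ or $n_0=1$.* Now $V\ell\geqslant H_i/(36\Lambda)$. Let $t$ be one of the chosen points. Since $\dot u\geqslant V/2$, there are at least $V\ell/32$ integers $z$ in $[u(t),u(t+\ell/8)]$. Consider the block $(1,z)$ for any one of them, and put $b=u(t+\ell/4)-z\geqslant V\ell/16$.

Lemma 4 gives $\zeta\leqslant u$. So the force $\gamma(\zeta-z)_+$ vanishes on $[0,t]$ and is at most $\gamma b$ on $[t,t+\ell/4]$. By Lemma 4 again,

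$$(u-\zeta)(t+\ell/4)\leqslant2\cdot\frac\ell4\cdot\gamma b\cdot\frac K\ell=\frac b2 .$$

Thus $\zeta(t)\leqslant z$ and $\zeta(t+\ell/4)\geqslant z+V\ell/32$. We may take $\Omega=V\ell/(32P\Lambda)$ and $l=V\ell/32$.

In both cases the lemma follows from (17). □

## LOWER COMPLEXITY BOUND

**Theorem 1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For all $0<\mu<L$ with $\kappa=L/\mu\geqslant\kappa_0$, there exist a $\mu$-strongly convex function $f$ of $O(\kappa^2)$ variables with an $L$-Lipschitz gradient, and a starting point $x_1$, for which the following holds. If a run of Algorithm 1 satisfies Assumptions 1 and 2 with $\kappa^{-1/3}\leqslant\delta\leqslant1$, and*

$$f(x_{N+1})-f^*<\tfrac1{10}\big(f(x_1)-f^*\big),$$

*then*

$$N\geqslant c\,\delta^{1/3}\,\frac{\kappa^{2/3}}{\log^{4/3}\kappa}.\tag{19}$$

*Proof:* Multiplying $f$ by a positive constant only rescales the $\theta_k$ and preserves both assumptions. So we may take $L=5$ and $P=\kappa/5$, and use the function (7). If $N>P/2$ there is nothing to prove. Otherwise the lemmas of the previous section apply. Put

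$$H=(P/\delta)^{2/3}\Lambda^{8/3},\qquad N_*=\delta^{1/3}P^{2/3}\Lambda^{-4/3}.$$

Then $N_*\sqrt H=P$ and $\Lambda^4N_*=\delta H$. Since $\delta\geqslant(5P)^{-1/3}$, for large $\kappa_0$ we have $H\geqslant20K$ and $8H\Lambda\leqslant P/8$. Lemma 3 gives

$$\sum_{H_i\leqslant H}H_i\leqslant\frac P8+14P\,\frac N{N_*}.\tag{20}$$

By Lemma 7 and (9),

$$\sum_{H_i>H}\frac{H_i^3}{m_i}\leqslant\frac{2P^2\Lambda^4}{c_1\delta}.$$

The Cauchy–Schwarz inequality and (11) now yield

$$\sum_{H_i>H}H_i\leqslant\frac1{\sqrt H}\sum_{H_i>H}H_i^{3/2}\leqslant\Big(\frac NH\sum_{H_i>H}\frac{H_i^3}{m_i}\Big)^{1/2}\leqslant P\sqrt{\frac{2N}{c_1N_*}}.\tag{21}$$

Adding (20) and (21) and using $\sum_iH_i\geqslant P/4$, we obtain

$$\frac18\leqslant14\,\frac N{N_*}+\sqrt{\frac{2N}{c_1N_*}}.$$

Hence $N/N_*$ is bounded below by a positive absolute constant, which is (19). □

The function in Theorem 1 is fixed before the method is chosen, and the bound holds for every admissible run. It therefore covers every realization of a randomized method. It also covers methods that evaluate $f$ and $\nabla f$ anywhere, and any number of times, in order to select their scalars.

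**Corollary 1** *Fix $\delta\in(0,1]$. There is $c_\delta>0$ with the following property. For every $L>0$ and all large $N$, there exist a convex function $f$ with an $L$-Lipschitz gradient and a unique minimizer $x^*$, and a point $x_1\neq x^*$, such that every run of $N$ iterations satisfying Assumptions 1 and 2 has*

$$f(x_{N+1})-f^*\geqslant c_\delta\,\frac{L\|x_1-x^*\|^2}{N^{3/2}\log^2N}.$$

*Proof:* Take $\kappa=CN^{3/2}\log^2N$, with $C=C(\delta)$ so large that the right side of (19) exceeds $N$ for all large $N$. Theorem 1 and strong convexity give $f(x_{N+1})-f^*\geqslant\Delta/10\geqslant L\|x_1-x^*\|^2/(20\kappa)$. □

**Remark 2** Assumption 2 by itself does not prevent acceleration. Minimizing $f$ at each iteration over $x_1+\operatorname{span}\{g_1,\dots,g_k\}$ gives $g_{k+1}^{\rm T}s_k=0$, so Assumption 2 holds with $\delta=1$. That method reduces the gap tenfold in $O(\sqrt\kappa)$ iterations [22]. On quadratics, the linear conjugate gradient method satisfies both assumptions and achieves the same order.

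## APPLICATION TO KNOWN METHODS

Put $y_{k-1}=g_k-g_{k-1}$. On a strongly convex function, every nonzero step has $d_{k-1}^{\rm T}y_{k-1}>0$. If the step also satisfies (3) or is exact, then $g_{k-1}^{\rm T}d_{k-1}<0$. Consequently all methods in Table 1 satisfy Assumption 1. By Lemma 1, Theorem 1 applies to them under the line search (3) and under Armijo, Wolfe, strong Wolfe, Goldstein or exact line searches, with any restart rule.

**Table 1** Some methods covered by Theorem 1.

| method | $\theta_k$ | $\beta_k$ |
|---|---|---|
| FR, CD, DY [2, 4, 5] | $1$ | $\beta_k^{\rm FR}$, $\beta_k^{\rm CD}$, $\beta_k^{\rm DY}$ |
| truncated PRP and HS [7] | $1$ | $\max\{\beta_k^{\rm PRP},0\}$, $\max\{\beta_k^{\rm HS},0\}$ |
| spectral gradient [8] | $s_{k-1}^{\rm T}s_{k-1}/s_{k-1}^{\rm T}y_{k-1}$ | $0$ |
| spectral FR [9] | $s_{k-1}^{\rm T}s_{k-1}/s_{k-1}^{\rm T}y_{k-1}$ | a positive multiple of $\beta_k^{\rm FR}$ |
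| modified FR [10] | $d_{k-1}^{\rm T}y_{k-1}/\Vert g_{k-1}\Vert^2$ | $\beta_k^{\rm FR}$ |
| spectral HS [11], truncated | $1-\lvert g_k^{\rm T}d_{k-1}\rvert/g_{k-1}^{\rm T}d_{k-1}$ | $\max\{\beta_k^{\rm HS},0\}$ or $0$ |
| spectral HS-CD [11], truncated | $1-g_k^{\rm T}d_{k-1}/g_{k-1}^{\rm T}d_{k-1}$ | $\max\{\beta_k^{\rm HS},0\}$ or $\beta_k^{\rm CD}$ |

**Remark 3** Theorem 1 also covers the averaged nonmonotone search of Zhang and Hager [23] along descent directions, with Armijo constant $\delta_1$ and averaging parameter at most $\eta<1$. Its reference values $C_k$ satisfy $f(x_k)\leqslant C_k\leqslant f(x_1)$ and $C_k-C_{k+1}\geqslant\delta_1(1-\eta)|g_k^{\rm T}s_k|$. Summing the first term of (4) then gives Assumption 2 with $\delta=\delta_1(1-\eta)$.

The methods of Ref. 11 as originally stated can have $\beta_k<0$. They are limited for a simpler reason, which comes from the last term of (3).

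**Proposition 1** *On the function of Theorem 1, any sequence of steps satisfying (3) with $\delta_2>0$, along arbitrary directions, needs at least $\delta_2/(5\mu)$ iterations to reduce the gap by more than a factor of ten.*

*Proof:* The ratio $\delta_2/\mu$ is invariant under rescaling of $f$, so consider (7). As in Lemma 1, $g_k^{\rm T}s_k\leqslant0$. Summing (3) gives $\delta_2\sum_k\|s_k\|^2\leqslant\Delta\leqslant5P/4$. By Lemma 2, the coordinate $u$ must move by more than $P/2$. Hence $P^2/4\leqslant N\sum_k\|s_k\|^2\leqslant5NP/(4\delta_2)$. □

A fixed $\delta_2>0$ thus costs a number of iterations proportional to $1/\mu$. Theorem 1 shows that, for nonnegative parameters, deleting this term still does not give the optimal rate.

## CONCLUSIONS

We have constructed one smooth strongly convex function on which every spectral conjugate gradient method with nonnegative parameters, and with Armijo-type or exact steps, needs $\Omega(\kappa^{2/3}/\log^{4/3}\kappa)$ iterations. No new formula for $\theta_k$ or $\beta_k$, hybridization, or restart rule within this class can reach the order $\sqrt\kappa$.

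The result has three limits. It does not cover negative parameters, apart from Proposition 1. It does not cover line searches that may violate Assumption 2, such as those requiring only a decrease of $f$ or using a max-type nonmonotone test. Finally, we do not claim that the exponent $2/3$ is the best possible.

## REFERENCES

1. Hestenes MR, Stiefel E (1952) Methods of conjugate gradients for solving linear systems. *J Res Natl Bur Stand* **49**, 409–36.
2. Fletcher R, Reeves CM (1964) Function minimization by conjugate gradients. *Comput J* **7**, 149–54.
3. Polak E, Ribière G (1969) Note sur la convergence de méthodes de directions conjuguées. *Rev Française Inf Rech Opér* **3**(16), 35–43.
4. Fletcher R (1987) *Practical Methods of Optimization*, 2nd edn, Wiley, New York.
5. Dai YH, Yuan Y (1999) A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J Optim* **10**, 177–82.
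6. Powell MJD (1984) Nonconvex minimization calculations and the conjugate gradient method. In: *Numerical Analysis*, Lecture Notes in Mathematics 1066, Springer, Berlin, pp 122–41.
7. Gilbert JC, Nocedal J (1992) Global convergence properties of conjugate gradient methods for optimization. *SIAM J Optim* **2**, 21–42.
8. Barzilai J, Borwein JM (1988) Two-point step size gradient methods. *IMA J Numer Anal* **8**, 141–8.
9. Birgin EG, Martínez JM (2001) A spectral conjugate gradient method for unconstrained optimization. *Appl Math Optim* **43**, 117–28.
10. Zhang L, Zhou W, Li D (2006) Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search. *Numer Math* **104**, 561–72.
11. Ghanbari M, Ahmad T, Alias N, Askaripour M (2013) Global convergence of two spectral conjugate gradient methods. *ScienceAsia* **39**, 306–11.
12. Nesterov Y (1983) A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math Dokl* **27**, 372–6.
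13. Nemirovsky AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
14. Das Gupta S, Freund RM, Sun XA, Taylor A (2023) Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
15. Kuruzov I, Dorofeev I, Gasnikov A (2026) Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.
16. Goujaud B, Taylor A, Dieuleveut A (2025) Provable non-accelerations of the heavy-ball method. *Math Program*, published online.
17. Ma J, Zhang J (2026) A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656.
18. He C, Zhang S (2026) Heavy-ball method under randomized schedules. arXiv:2609.09743.
19. Karimi S, Vavasis S (2021) Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.
20. Gantmacher FR, Krein MG (2002) *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edn, AMS Chelsea, Providence.
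21. Rivlin TJ (1990) *Chebyshev Polynomials*, 2nd edn, Wiley, New York.
22. Drori Y, Taylor AB (2020) Efficient first-order methods for convex minimization: a constructive approach. *Math Program* **184**, 183–220.
23. Zhang H, Hager WW (2004) A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J Optim* **14**, 1043–56.
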